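# Tight Lower Bounds for Shuffling SGD: Arbitrary Orders, Varying Step Sizes, and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast without-replacement stochastic gradient descent (SGD) can minimize an average of $n$ smooth convex functions on $\mathbb R^d$ in $K$ epochs. For an $L$-smooth, $\mu$-strongly convex objective with condition number $\kappa$ and gradient errors at most $\nu$, we prove the lower bound

$$\Omega\left(\frac{\nu^2}{\mu nK}\min\left\{1,\frac{\kappa\min\{d,n\}}{nK}\right\}\right),\qquad d\ge2 .$$

It holds on a single instance for every order of the components, every sequence of step sizes in $[0,1/(2\mu)]$, and every weighted average of the iterates, even if all three are chosen with full knowledge of the objective. This raises the arbitrary-permutation bound of Cha, Lee and Yun (2023) by a factor of up to $n$ and removes its restriction to constant step sizes. In particular, no ordering beats Random Reshuffling in the worst case once $d=\Omega(n)$. For Random Reshuffling itself, we prove the bound with $\min\{d,n\}$ replaced by $n$ already in dimension two, for every deterministic schedule in the same range. We also give upper bounds that match up to universal constants, after a burn-in for strongly convex objectives and for every $K$ for convex objectives.

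## 1 Introduction

Training a model on a fixed data set leads to the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).$$

It is usually solved by the iteration $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$, where the indices run through a permutation of the components in each of $K$ epochs. *Random Reshuffling* (SGD-RR) draws these permutations uniformly and independently. Methods such as GraB (Lu et al., 2022) construct them so that consecutive gradient errors cancel.

Cha et al. (2023) proved a lower bound for each approach. For strongly convex objectives and large $K$, the error is $\Omega\big(\frac{L\nu^2}{\mu^2nK^2}\big)$ for SGD-RR and $\Omega\big(\frac{L\nu^2}{\mu^2n^2K^2}\big)$ for arbitrary permutations. GraB attains the dependence on $n$ and $K$ of the second bound, which suggests that a good order is worth a factor of $n$.

Two things are missing from this comparison. The guarantee for GraB grows with the dimension, while the lower bound does not. Also, both lower bounds assume a constant step size, whereas step sizes are normally decayed. We therefore ask:

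> *What is the best rate that SGD can reach in dimension $d$ when the order, the step-size schedule and the averaging weights may all be optimized?*

### 1.1 Related Work

**Random Reshuffling.** Safran and Shamir (2020, 2021) proved lower bounds for quadratics. Rajput et al. (2020) obtained $\Omega(1/(nK^2))$ from a piecewise quadratic with asymmetric curvature, and Yun et al. (2022) refined their argument. Cha et al. (2023) found the correct dependence on $\kappa$, and covered weighted averages when $\eta=O(1/(Ln))$.

Upper bounds were developed by Nagaraj et al. (2019), Ahn et al. (2020), Mishchenko et al. (2020) and Liu and Zhou (2024), among others. For convex objectives, Liu (2026) proved upper bounds for step sizes of order $1/L$, with a matching lower bound for the uniform average under a constant step size. Chen and Zhang (2026) gave corresponding last-iterate upper bounds.

**Chosen permutations.** Rajput et al. (2022) proved a lower bound of $\Omega(1/(n^3K^2))$ in dimension $2n+1$. Cha et al. (2023) improved it to $\Omega(1/(n^2K^2))$ in dimension four. This is still the best bound listed in the survey of Emmanouilidis (2027).

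The rate of GraB is $\tilde O\big(\frac{H^2L^2\nu^2}{\mu^3n^2K^2}\big)$, with a herding constant $H=\tilde O(\sqrt d)$. Cha et al. asked whether the dimension can be removed from it. Kim et al. (2025) showed, for strongly convex components, that herding the gradients at the optimum can beat with-replacement SGD in low dimension even when $K<\kappa$.

**Varying step sizes.** All the lower bounds above concern constant step sizes. Ahn et al. (2020, Remark 4) and Rajput et al. (2022, Appendix A.1) posed the extension to varying step sizes as an open direction.

**Table 1.** Bounds for strongly convex objectives. Here $m=\min\{d,n\}$ and $\mathcal R(m)=\frac{\nu^2}{\mu nK}\min\{1,\frac{\kappa m}{nK}\}$. The upper bounds hold after a burn-in.

| Order | Reference | Rate | Step sizes | Output |
|---|---|---|---|---|
| Random | Cha et al., Thm. 3.1 | $\Omega(\mathcal R(n))$ | constant | last iterate |
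| Random | Cha et al., Thm. 3.3 | $\Omega(\mathcal R(n))$ | constant, $O(\frac1{Ln})$ | end-of-epoch averages |
| Random | **Theorem 3.1** | $\Omega(\mathcal R(n))$ | any schedule in $[0,\frac1{2\mu}]$ | all averages |
| Any | Cha et al., Thm. 4.1 | $\Omega\big(\frac{L\nu^2}{\mu^2n^2K^2}\big)$ | constant | end-of-epoch averages |
| Any | **Theorem 4.1** | $\Omega(\mathcal R(m))$ | any, even adaptive, in $[0,\frac1{2\mu}]$ | all averages |
| Any | **Corollary 4.2** | $\Omega(\mathcal R(m))$ | constant, of any size | all averages |
| GraB | Lu et al. | $\tilde O\big(\frac{dL^2\nu^2}{\mu^3n^2K^2}\big)$ | constant | last iterate |
| Best | **Theorem 4.4** | $O(\mathcal R(m))$ | nonincreasing | an average |

### 1.2 Summary of Our Contributions

- Theorem 3.1 proves the optimal lower bound for SGD-RR with step sizes that may change at every iteration. It covers weighted averages without the condition $\eta=O(1/(Ln))$.
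- Theorem 4.1, our main result, proves the lower bound $\Omega(\mathcal R(\min\{d,n\}))$ for arbitrary orders, schedules and weights. It rules out a dimension-free version of the GraB rate.
- Corollaries 3.2 and 4.3 give the corresponding bounds for convex objectives, for every number of epochs.
- Theorem 4.4 matches these bounds without logarithmic factors in the rate. It requires only convex components.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $T=nK$. The norm $\|\cdot\|$ is Euclidean. The symbols $O,\Omega,\Theta$ hide only universal constants. Throughout, $n\ge2$, $K\ge1$ and $L,\nu,D>0$.

### 2.1 Function Class

**Definition 2.1.** For $\mu\ge0$, the class $\mathcal F_d(L,\mu,\nu)$ consists of the finite sums $F=\frac1n\sum_if_i$ on $\mathbb R^d$ with the following properties.

1. Every $f_i$ is convex and has an $L$-Lipschitz gradient.
2. $F$ is $\mu$-strongly convex and has a minimizer $x^*$.
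3. $\|\nabla f_i(x)-\nabla F(x)\|\le\nu$ for all $i$ and $x$.

This is the class $\mathcal F(L,\mu,0,\nu)$ of Cha et al. (2023), with the dimension displayed. We put $F^*=F(x^*)$, $D=\|x_0-x^*\|$, and $\kappa=L/\mu$ when $\mu>0$. Our strongly convex and convex rates are

$$\mathcal R(m)=\min\left\{\frac{\nu^2}{\mu T},\frac{Lm\nu^2}{\mu^2T^2}\right\},\qquad 
\mathcal Q(m)=\min\left\{LD^2,\ \frac{LD^2}T+\varepsilon(m)\right\},$$

where

$$\varepsilon(m)=\min\left\{\frac{\nu D}{\sqrt T},\left(\frac{Lm\nu^2D^4}{T^2}\right)^{1/3}\right\}.$$

### 2.2 Algorithms

Iterations are numbered consecutively across epochs:

$$x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t),\qquad t=0,\dots,T-1.\tag{1}$$

A run is *permutation-based* if $(i_{(k-1)n},\dots,i_{kn-1})$ is a permutation of $[n]$ for every $k\in[K]$. A *weighted average* is a point

$$\hat x=\sum_{t=0}^T\alpha_tx_t,\qquad \alpha_t\ge0,\quad\sum_t\alpha_t=1.\tag{2}$$

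This includes the last iterate, tail averages, and averages that use iterates inside an epoch.

## 3 Random Reshuffling

### 3.1 Lower Bound for Varying Step Sizes

**Theorem 3.1.** *Let $\kappa\ge3$. There are $F\in\mathcal F_2(L,\mu,\nu)$ and $x_0$ with $\|x_0-x^*\|=D$ such that, for all deterministic step sizes $\eta_t\in[0,\frac1{2\mu}]$ and all deterministic weights in (2), SGD-RR satisfies*

$$\mathbb E[F(\hat x)-F^*]\ge10^{-10}\min\{\mu D^2,\mathcal R(n)\}.$$

The proof is in Appendix A. With $D=\nu/\mu$, the bound is $\Omega\big(\frac{L\nu^2}{\mu^2nK^2}\big)$ for $K\ge\kappa$ and $\Omega\big(\frac{\nu^2}{\mu nK}\big)$ for $K<\kappa$.

The schedule need not be monotone. For $\kappa\ge4$ its range contains $[0,2/L]$, and for large $\kappa$ it allows far longer steps. The proof uses only that each epoch's permutation is uniformly distributed, so it also covers single shuffling.

We describe the idea informally. Since Rajput et al. (2020), lower bounds have used asymmetric curvature to turn the oscillation of a coordinate into a bias. In the construction of Cha et al., the oscillation and the bias share a coordinate of curvature $\Theta(L)$. Such a coordinate forgets its past quickly, so a final phase of small steps can shrink the bias.

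We store the bias in a separate coordinate of curvature $\Theta(\mu)$, coupled to the oscillation through the squared distance to a cone. To shrink this coordinate, SGD must keep the oscillation small while its step sizes add up to $\Omega(1/\mu)$. With only $T$ steps available, the oscillation over such a stretch cannot be too small.

### 3.2 Extension to Convex Objectives

As in Cha et al. (2023), a suitable choice of $\mu$ gives a convex lower bound. Here no condition on $K$ is needed.

**Corollary 3.2.** *There are $F\in\mathcal F_2(L,0,\nu)$ and $x_0$ with $\|x_0-x^*\|=D$ such that, for all deterministic $\eta_t\in[0,2/L]$ and all deterministic weights, SGD-RR satisfies $\mathbb E[F(\hat x)-F^*]=\Omega(\mathcal Q(n))$.*

The proof is in Appendix B. Thus the tuned rate of Liu (2026) cannot be improved by changing the weights, or by changing the schedule within this range.

## 4 Arbitrary Permutation-based SGD

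### 4.1 Dimension-Dependent Lower Bound

**Theorem 4.1.** *Let $d\ge2$, $m=\min\{d,n\}$ and $\kappa\ge3$. There are $F\in\mathcal F_d(L,\mu,\nu)$ and $x_0$ with $\|x_0-x^*\|=D$ such that, for all indices $i_t\in[n]$, all step sizes $\eta_t\in[0,\frac1{2\mu}]$ and all weights in (2),*

$$F(\hat x)-F^*\ge10^{-10}\min\left\{\mu D^2,\ \frac{\nu^2}{\mu nK},\ \frac{L\nu^2m}{\mu^2n^2K^2}\right\}.$$

*The same instance serves for all $K$ with $nK\ge\kappa/3$.*

The proof is in Appendix A. The statement holds for every run, so it covers randomized methods, adaptive step sizes, and weights chosen after the run. The indices need not even form permutations.

The factor $m$ comes from placing the gradient errors along the vertices of a regular simplex, where fewer than $m/2$ of them cannot come close to cancelling. This property of the simplex is familiar from lower bounds for the Steinitz problem and for sparse approximation (Bárány, 2008; Jaggi, 2013).

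For constant step sizes, two extra coordinates remove the upper limit on $\eta$.

**Corollary 4.2.** *Let $\kappa\ge8$. Theorems 3.1 and 4.1 hold, with a smaller universal constant, on instances of dimension $4$ and $d+2$ respectively for which the conclusion also holds for every constant step size $\eta>0$.*

There is again a convex counterpart.

**Corollary 4.3.** *Let $d\ge2$ and $m=\min\{d,n\}$. There are $F\in\mathcal F_d(L,0,\nu)$ and $x_0$ with $\|x_0-x^*\|=D$ such that $F(\hat x)-F^*=\Omega(\mathcal Q(m))$ for all indices, all $\eta_t\in[0,2/L]$ and all weights.*

Both corollaries are proved in Appendix B.

### 4.2 Matching Upper Bound

**Theorem 4.4.** *Let $F\in\mathcal F_d(L,\mu,\nu)$, $\|x_0-x^*\|=D$ and $m=\min\{d,n\}$. Each bound below is attained by some weighted average of some permutation-based run whose step sizes are at most $\frac1{128L}$ and are constant within each epoch.*

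*(a) If $\mu>0$, $\bar\omega=\min\{1,\frac n{1024\kappa}\}$ and $K\ge6/\bar\omega$, then*

$$F(\hat x)-F^*\le\mu D^2\,2^{-\bar\omega K/3}+O(\mathcal R(m)).$$

*(b) For every $\mu\ge0$ and $K\ge1$, we have $F(\hat x)-F^*=O(\mathcal Q(m))$.*

*With $m$ replaced by $n$, both bounds are attained in expectation by SGD-RR with deterministic step sizes and weights.*

The proof is in Appendix C. We balance the gradients at $x^*$, cut the resulting order into blocks of about $1/(\eta L)$ components, and reshuffle the blocks. As in Kim et al. (2025), the order depends on $x^*$, so this is an existence result. That suffices to show that Theorem 4.1 is tight. The SGD-RR case of (b) is due to Liu (2026).

For example, take $D=\nu/\mu$, so that $\mu D^2/T^2\le\mathcal R(m)\le\mu D^2$. Let $d\ge2$, $\kappa\ge3$ and $K\ge C\max\{1,\kappa/n\}\log T$ for a large universal constant $C$. Then the worst-case error of the best order, weights and schedule in $[0,\frac1{2\mu}]$ is

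$$\Theta\left(\frac{\nu^2}{\mu nK}\min\left\{1,\frac{\kappa\min\{d,n\}}{nK}\right\}\right).\tag{3}$$

For convex objectives and schedules in $[0,2/L]$, it is $\Theta(\mathcal Q(\min\{d,n\}))$ for every $K$.

### 4.3 Discussion of Existing Results

**Dimension dependence of GraB.** Take $\kappa=8$, $d=K=n$ and $D=\nu/\mu$. Theorem 4.1 and Corollary 4.2 give an error of $\Omega(\nu^2/(\mu n^3))$. A dimension-free GraB rate would give $\tilde O(\nu^2/(\mu n^4))$. So the question in Section 4.3 of Cha et al. (2023) has a negative answer, both for constant step sizes and for schedules in $[0,\frac1{2\mu}]$.

More generally, by (3) the best order gains a factor of $\Theta(\max\{1,n/d\})$ over SGD-RR for large $K$. For $d=\Omega(n)$, Random Reshuffling is optimal up to a constant.

**Few epochs.** Cha et al. also asked whether chosen permutations can beat the with-replacement rate $\nu^2/(\mu nK)$ when $K<\kappa$. Kim et al. (2025) showed that they sometimes can. In its range of validity, (3) gives the threshold: the gain is more than a constant exactly when $K\gg\kappa\min\{1,d/n\}$.

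**Averages with large steps.** A third question of Cha et al. concerns arbitrary weighted averages of SGD-RR when $\eta=\Omega(1/(Ln))$. Corollary 4.2 settles it for every constant step size.

## 5 Conclusion

We have identified the joint dependence of permutation-based SGD on $n$, $K$, $\kappa$ and $d$ for smooth convex components, with lower bounds that allow step-size schedules and arbitrary averaging.

Several cases remain outside these results. Nonconstant schedules containing a step longer than $1/(2\mu)$ are not covered. Our strongly convex upper bound needs a burn-in, and we do not know whether an efficient online ordering rule attains (3) throughout its range. With nonconvex components, Theorem 4.5 of Cha et al. (2023) gains a factor of $\kappa$ in fixed dimension, and we have not determined how that factor interacts with $d$.

## A Proof of Theorems 3.1 and 4.1

We prove the two theorems together. For Theorem 4.1, let $m=\min\{d,n\}$. For Theorem 3.1, let $d=2$ and $m=n$. Define

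$$\lambda=\min\{L/3,\mu T\},\qquad q=\min\{\lfloor m/2\rfloor,\lfloor\mu T/\lambda\rfloor\}.$$

Then $\lambda\ge\mu$ and $1\le q\le m/2$. Since $\lfloor m/2\rfloor\ge m/3$, and $\lfloor z\rfloor\ge z/2$ for $z\ge1$,

$$\tfrac19\min\{Lm,\mu T\}\le\lambda q\le\mu T.\tag{4}$$

### A.1 Construction

**The objective.** Let $\mathcal C=\{(a,b)\in\mathbb R\times\mathbb R^{d-1}:\|b\|\le a\}$, and set

$$\phi(z)=\tfrac12\|z\|^2+\operatorname{dist}(z,\mathcal C)^2,\qquad F(u,v)=\phi(\sqrt\mu\,u,\sqrt\lambda\,v).\tag{5}$$

The squared distance to a closed convex set is convex, and its gradient $2(z-\Pi_{\mathcal C}z)$ is $2$-Lipschitz. Hence $\phi$ is $1$-strongly convex and $3$-smooth. It follows that $F$ is $\mu$-strongly convex and $L$-smooth, with $x^*=0$ and $F^*=0$.

**The components.** Let $f_i(u,v)=F(u,v)+\langle g_i,v\rangle$, with $g_i\in\mathbb R^{d-1}$ chosen as follows.

- *Theorem 3.1.* Take $\lfloor n/2\rfloor$ of the $g_i$ equal to $\nu$ and $\lfloor n/2\rfloor$ equal to $-\nu$. If $n$ is odd, the remaining one is $0$.
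- *Theorem 4.1.* Let $s_1,\dots,s_m\in\mathbb R^{m-1}\subseteq\mathbb R^{d-1}$ be the unit vertices of a regular simplex, so that $\sum_js_j=0$ and $\langle s_j,s_k\rangle=-\frac1{m-1}$ for $j\ne k$. Put $r=\lfloor n/m\rfloor\ge1$ and split $[n]$ into $m$ groups of sizes $n_j\in\{r,r+1\}$. For $i$ in group $j$, let $g_i=\nu\frac r{n_j}s_j$.

In both cases $\sum_ig_i=0$ and $\|g_i\|\le\nu$, so $F\in\mathcal F_d(L,\mu,\nu)$. We start at $x_0=(D,0)$. If $T\ge\kappa/3$, then $\lambda=L/3$ and the instance does not depend on $K$.

**The dynamics.** For $0\le a<\|b\|$, the projection of $(a,b)$ onto $\mathcal C$ is $\frac{a+\|b\|}2(1,b/\|b\|)$. Write $w=\sqrt{\mu/\lambda}\,u$. For $w\ge0$ we obtain

$$\partial_uF=\sqrt{\mu\lambda}\,\big(w-(\|v\|-w)_+\big),\qquad
\nabla_vF=\lambda\Big(v+(\|v\|-w)_+\frac v{\|v\|}\Big),\tag{6}$$

where $\nabla_vF=0$ at $v=0$. Let $\xi_t=g_{i_t}$. As long as $w_t\ge0$, iteration (1) gives

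$$w_{t+1}=(1-\mu\eta_t)w_t+\mu\eta_t(\|v_t\|-w_t)_+,\qquad
\|v_{t+1}-v_t+\eta_t\xi_t\|\le2\lambda\eta_t\|v_t\|.\tag{7}$$

Since $\mu\eta_t\le1/2$, induction shows that $w_t\ge0$ for all $t$.

### A.2 The Lower Bound

For Theorem 4.1, fix any run, let $\|\cdot\|_\circ$ be the Euclidean norm, and let $\bar w_t=w_t$. For Theorem 3.1, let $\|Y\|_\circ=\mathbb E|Y|$, which is a norm on real random variables, and let $\bar w_t=\mathbb Ew_t$. In the latter case the step sizes are deterministic. So in both cases (7) implies

$$\bar w_{t+1}\ge(1-\mu\eta_t)\bar w_t,\qquad \bar w_{t+1}\ge\bar w_t+\mu\eta_t(\|v_t\|_\circ-2\bar w_t),\tag{8}$$

$$\|v_{t+1}-v_t+\eta_t\xi_t\|_\circ\le2\lambda\eta_t\|v_t\|_\circ.\tag{9}$$

We use three lemmas, proved in Section A.3. The first says that a few gradient errors cannot cancel.

**Lemma A.1.** *For all $t$, $\nu/2\le\|\xi_t\|_\circ\le\nu$. If $I$ is a set of at most $q$ iterations from one epoch, then*

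$$\Big\|\sum_{t\in I}\eta_t\xi_t\Big\|_\circ\ge\gamma\sum_{t\in I}\eta_t,\qquad\gamma:=\frac\nu{3\sqrt q}.$$

Call an interval $J\subseteq\{0,\dots,T-1\}$ *long* if $S_J:=\sum_{t\in J}\eta_t\ge2/\mu$. The second lemma says that $v_t$ cannot stay small on a long interval.

**Lemma A.2.** *If $J$ is long, $\rho>0$ and $\sum_{t\in J}\eta_t\|v_t\|_\circ\le\rho S_J$, then $\rho\ge\frac{\nu\sqrt q}{300\mu T}$.*

The third says that $\bar w_t$ can become small only if $v_t$ does stay small on a long interval.

**Lemma A.3.** *Let $0<U\le\bar w_0$. If $\bar w_t<U/32$ for some $t\le T$, then some long interval $J$ satisfies $\sum_{t\in J}\eta_t\|v_t\|_\circ\le2US_J$.*

Now take

$$U=\min\left\{\sqrt{\mu/\lambda}\,D,\ \frac{\nu\sqrt q}{700\mu T}\right\}.$$

Since $2U<\frac{\nu\sqrt q}{300\mu T}$, Lemmas A.2 and A.3 show that $\bar w_t\ge U/32$ for all $t\le T$. Hence $\sum_t\alpha_t\bar w_t\ge U/32$.

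By (5), $F(u,v)\ge\frac\mu2u^2=\frac\lambda2w^2$. So the error in Theorem 4.1 is at least

$$\frac\lambda2\Big(\frac U{32}\Big)^2=\frac1{2048}\min\left\{\mu D^2,\frac{\lambda q\,\nu^2}{700^2\mu^2T^2}\right\}.$$

By Jensen's inequality, the same holds for the expected error in Theorem 3.1. By (4) and $2048\cdot700^2\cdot9<10^{10}$, this quantity is at least $10^{-10}\min\{\mu D^2,\mathcal R(m)\}$. ∎

### A.3 Lemmas used in Theorems 3.1 and 4.1

**Proof of Lemma A.1.** *Simplex errors.* The bounds on $\|\xi_t\|$ follow from $1/2\le r/n_j\le1$. Write $\sum_{t\in I}\eta_t\xi_t=\sum_jc_js_j$, where $c_j\ge0$, at most $q$ of the $c_j$ are nonzero, and $c:=\sum_jc_j\ge\frac\nu2\sum_{t\in I}\eta_t$. By Cauchy–Schwarz and $q\le m/2$,

$$\Big\|\sum_jc_js_j\Big\|^2=\frac{m\sum_jc_j^2-c^2}{m-1}\ge\frac{m/q-1}{m-1}\,c^2\ge\frac{c^2}{2q}.$$

The claim follows because $\sqrt8<3$.

*Random signs.* We have $\frac{n-1}n\nu\le\mathbb E|\xi_t|\le\nu$. Since $|I|\le n/2$, we can give the elements $t\in I$ distinct partners $t'\notin I$ in the same epoch. Swapping the entries of each pair independently with probability $1/2$ preserves the uniform law of the permutation. Hence $\sum_{t\in I}\eta_t\xi_t$ has the law of

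$$\sum_{t\in I}\eta_t\frac{\xi_t+\xi_{t'}}2+\sum_{t\in I}\epsilon_t\eta_t\frac{\xi_t-\xi_{t'}}2,$$

where the $\epsilon_t$ are independent fair signs, independent of the permutation.

Condition on the permutation. A symmetric random variable $Y$ satisfies $\mathbb E|c+Y|\ge\mathbb E|Y|$ for every constant $c$. Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_t\epsilon_ta_t|\ge(\frac12\sum_ta_t^2)^{1/2}$ for real $a_t$. With at most $q$ terms, the right side is at least $\sum_t|a_t|/\sqrt{2q}$. Therefore

$$\mathbb E\Big|\sum_{t\in I}\eta_t\xi_t\Big|\ge\frac1{\sqrt{8q}}\sum_{t\in I}\eta_t\,\mathbb E|\xi_t-\xi_{t'}|.$$

Finally, $\mathbb E[\xi_{t'}\mid\xi_t]=-\xi_t/(n-1)$, so Jensen's inequality gives $\mathbb E|\xi_t-\xi_{t'}|\ge\frac n{n-1}\mathbb E|\xi_t|\ge\nu$. ∎

**Proof of Lemma A.2.** Write $S=S_J$. Call $t\in J$ *low* if $\|v_t\|_\circ\le12\rho$, and *high* otherwise. By hypothesis, the step sizes at high indices sum to some $S_{\rm hi}\le S/12$. In particular, a low index exists. For low indices $s\le t$, summing (9) gives

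$$\Big\|\sum_{j=s}^{t-1}\eta_j\xi_j\Big\|_\circ\le E(s,t):=24\rho+2\lambda\sum_{j=s}^{t-1}\eta_j\|v_j\|_\circ.\tag{10}$$

Cut each epoch into $\lceil n/q\rceil$ consecutive windows of at most $q$ iterations. List in order the windows that contain a low index, and let $p\le2T/q$ be their number. Let $a_\ell\le b_\ell$ be the first and last low indices in the $\ell$-th such window. Every low index either lies in some $[a_\ell,b_\ell)$ or equals some $b_\ell$. We bound the corresponding step sizes in three groups.

First, Lemma A.1 and (10) give

$$\sum_{j=a_\ell}^{b_\ell-1}\eta_j\le\frac{E(a_\ell,b_\ell)}\gamma.$$

Second, let $\ell<p$. By (10) and the triangle inequality,

$$\frac\nu2\,\eta_{b_\ell}\le E(b_\ell,a_{\ell+1})+\nu\sum_{b_\ell<j<a_{\ell+1}}\eta_j .$$

Since $\gamma\le\nu/2$, this yields

$$\eta_{b_\ell}\le\frac{E(b_\ell,a_{\ell+1})}\gamma+2\sum_{b_\ell<j<a_{\ell+1}}\eta_j,$$

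and every index in the last sum is high.

Third, $\eta_{b_p}\le\frac1{2\mu}\le S/4$.

The intervals $[a_\ell,b_\ell)$ and $[b_\ell,a_{\ell+1})$ are disjoint subsets of $J$. So all the $E$-terms together are at most $48p\rho+2\lambda\rho S$. Adding the three groups and the high indices, we get

$$S\le\frac S4+3S_{\rm hi}+\frac{\rho(48p+2\lambda S)}\gamma\le\frac S2+\frac{\rho(48p+2\lambda S)}\gamma.$$

Thus $\gamma\le\rho(96p/S+4\lambda)$. We have $p/S\le\mu T/q$ because $J$ is long, and $\lambda\le\mu T/q$ by (4). Hence $\gamma\le100\rho\mu T/q$, which is the claim. ∎

**Proof of Lemma A.3.** Let $b$ be the first index with $\bar w_b<U/32$. Let $a$ be the last index before $b$ with $\bar w_a\ge U$. By (8), $\bar w_{a+1}\ge U/2$. So $J=\{a+1,\dots,b-1\}$ is nonempty, and $\bar w_t<U$ on $J$.

Since $1-z\ge4^{-z}$ on $[0,1/2]$, the first inequality in (8) gives

$$U/32>\bar w_b\ge4^{-\mu S_J}\,U/2.$$

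Hence $J$ is long. Summing the second inequality in (8) over $J$ gives

$$0>\bar w_b-\bar w_{a+1}\ge\mu\sum_{t\in J}\eta_t(\|v_t\|_\circ-2U).\qquad∎$$

## B Proofs of the Corollaries

### B.1 Proof of Corollaries 3.2 and 4.3

Take $m=n$ for Corollary 3.2, and write $\varepsilon=\varepsilon(m)$.

Suppose first that $\varepsilon\ge LD^2/T$. Set $\mu=\frac14\min\{L,\varepsilon/D^2\}$. Then $\kappa\ge4$, so $2/L\le\frac1{2\mu}$. The definition of $\varepsilon$ gives

$$\mu^2\le\frac{\nu^2}{D^2T},\qquad\mu^3\le\frac{Lm\nu^2}{D^2T^2},$$

that is, $\mu D^2\le\mathcal R(m)$. Theorem 3.1 or 4.1 now gives an error of $\Omega(\mu D^2)=\Omega(\min\{LD^2,\varepsilon\})=\Omega(\mathcal Q(m))$.

Suppose instead that $\varepsilon<LD^2/T$. Take $f_i(x)=\frac L{8T}\|x\|^2$ for all $i$. Then $x_t=c_tx_0$ with $c_t\ge(1-\frac1{2T})^T\ge\frac12$. Every weighted average has error at least $LD^2/(32T)=\Omega(\mathcal Q(m))$. ∎

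### B.2 Proof of Corollary 4.2

Start from the instance of Appendix A with initial distance $D/\sqrt2$. In two new scalar coordinates $(u,v)$, add to every component the function (5) with $\lambda=L/3\ge8\mu/3$. The result has the same parameters $L,\mu,\nu$.

Initialize the new coordinates so that $u_0^2+v_0^2=D^2/2$ and $v_0=2w_0>0$, where $w=\sqrt{\mu/\lambda}\,u$. Then $v_0^2\le\frac32u_0^2$, so $u_0^2\ge D^2/5$.

For step sizes in $[0,\frac1{2\mu}]$, the old coordinates give the bound. Now let $\eta>\frac1{2\mu}$ be constant, and suppose that $0<w_t\le|v_t|/2$. By (6),

$$w_t\le w_{t+1}=w_t+\eta\mu(|v_t|-2w_t)\le\eta\mu|v_t|.$$

The partial derivative in $v$ has absolute value $\lambda(2|v_t|-w_t)\ge4\mu|v_t|$. Hence

$$|v_{t+1}|\ge(4\eta\mu-1)|v_t|\ge2\eta\mu|v_t|\ge2w_{t+1}.$$

By induction, $u_t\ge u_0$ for all $t$. Every weighted average therefore has error at least $\frac\mu2u_0^2\ge\mu D^2/10$. ∎

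## C Proof of Theorem 4.4

Translate so that $x^*=0$, and put $g_i=\nabla f_i(0)$. Then $\sum_ig_i=0$ and $\|g_i\|\le\nu$. Define

$$\psi(\eta)=\eta\nu^2\min\{1,\eta Lm\}.$$

### C.1 The Order within One Epoch

We need a mean-square form of the Steinitz lemma.

**Lemma C.1.** *There is a random permutation $\sigma$ of $[n]$ such that $\mathbb E\|\sum_{j\in I}g_{\sigma(j)}\|^2\le400d\nu^2$ for every interval $I\subseteq[n]$.*

A recent preprint (OpenAI, 2026) gives a deterministic bound of the same order. We do not rely on it.

For a uniform permutation, the same expectation is at most $|I|\nu^2$, because every cross term equals $-\sum_i\|g_i\|^2/(n(n-1))\le0$.

An epoch with step size $0<\eta\le\frac1{128L}$ proceeds as follows, with fresh randomness.

1. Set $b=\min\{n,\lfloor\frac1{128\eta L}\rfloor\}$ and $M=\lceil n/b\rceil$.
2. Draw $\sigma$ from Lemma C.1 if $400d<b$, and uniformly otherwise.
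3. Cut $\sigma$ at fixed positions into $M$ consecutive blocks of at most $b$ components.
4. Process the blocks in an independent, uniformly random order $\pi$, keeping the order inside each block.

Let $X_0$ be the starting point, $X_j$ the iterate after $j$ blocks, and $\bar X=\frac1M\sum_{j=0}^{M-1}X_j$.

**Lemma C.2.** *There is a universal constant $C_0$ such that, if $\omega:=\eta n\mu/8\le1$, then for every fixed $X_0$,*

$$(1+\omega)\,\mathbb E\|X_M\|^2+\frac{\eta n}4\,\mathbb E[F(\bar X)-F^*]\le\|X_0\|^2+\frac{\eta n}4\,C_0\psi(\eta).$$

*If $\sigma$ is always drawn uniformly, the same holds with $m$ replaced by $n$.*

Both lemmas are proved in Section C.3.

### C.2 Choice of Step Sizes

We bound the expected error. Some realization of the orders and weights then satisfies the same bound. Let $\bar X^k$ denote the point $\bar X$ of epoch $k$.

**Part (b).** Regard $F$ as a member of $\mathcal F_d(L,0,\nu)$, so that $\omega=0$. Write $\varepsilon=\varepsilon(m)$. Use the constant step size $\eta=\min\{\frac1{128L},\frac{D^2}{T\varepsilon}\}$ and the output $\hat x=\frac1K\sum_k\bar X^k$. Summing Lemma C.2 over the epochs gives

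$$\mathbb E[F(\hat x)-F^*]\le\frac{4D^2}{\eta T}+C_0\psi(\eta).$$

Here $\frac{D^2}{\eta T}\le\frac{128LD^2}T+\varepsilon$. Also,

$$\psi(\eta)\le\min\left\{\frac{\nu^2D^2}{T\varepsilon},\frac{Lm\nu^2D^4}{T^2\varepsilon^2}\right\}\le\varepsilon,$$

since one of the two entries equals $\varepsilon$. If $LD^2<LD^2/T+\varepsilon$, we output $x_0$ instead, whose error is at most $LD^2/2$.

**Part (a).** We use a two-phase schedule in the manner of Stich (2019). Put $a=3/\bar\omega\ge3$, $K_0=\lfloor K/2\rfloor$ and $K_1=K-K_0\ge a$. Epoch $k$ uses the step size $\eta^{(k)}=8\omega_k/(\mu n)$, where

$$\omega_k=\bar\omega\quad(k\le K_0),\qquad\omega_{K_0+1+j}=\frac3{a+j}\quad(0\le j<K_1).$$

Then $\omega_k\le\bar\omega\le1$ and $\eta^{(k)}\le\frac1{128L}$.

Define $W_0=1$, $W_k=(1+\omega_k)W_{k-1}$ and $\beta_k=W_k-W_{k-1}=\omega_kW_{k-1}$. Let $\hat x=\sum_k\beta_k\bar X^k/(W_K-1)$. Multiply Lemma C.2 for epoch $k$ by $W_{k-1}$ and sum over $k$. The distances telescope, and convexity gives

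$$\mathbb E[F(\hat x)-F^*]\le\frac{\mu D^2/2+C_0\sum_k\beta_k\psi(\eta^{(k)})}{W_K-1}.\tag{11}$$

Let $P(s)=s(s+1)(s+2)$ and $Z=W_{K_0}/P(a)$. Since $P(s+1)/P(s)=1+3/s$, we have $W_{K_0+j}=ZP(a+j)$. Hence $W_K\ge ZK_1^3$. As $K_1\ge a$, we also have $W_K\ge2W_{K_0}\ge2$, and so

$$W_K-1\ge W_K/2\ge(1+\bar\omega)^{K_0}\ge2^{\bar\omega K/3}.$$

Using $P(s)\le3s^3$ for $s\ge3$, we get

$$\sum_k\beta_k\omega_k^2\le\frac{9W_{K_0}}{a^2}+\sum_{j<K_1}\frac{27ZP(a+j)}{(a+j)^3}\le27Za+81ZK_1\le\frac{108\,W_K}{K_1^2}\le\frac{864\,(W_K-1)}{K^2}.$$

Finally, $\psi(\frac1{\mu T})=\mathcal R(m)$ and $\mu T\eta^{(k)}=8K\omega_k$. Therefore $\psi(\eta^{(k)})\le(1+64K^2\omega_k^2)\mathcal R(m)$. Substituting these estimates into (11) proves (a).

**SGD-RR.** Draw $\sigma$ uniformly in every epoch. The resulting order of the components is uniform and independent of $\pi$, so the run is SGD-RR. The weights of $\hat x$ depend only on the block orders $\pi$, and are thus independent of the trajectory. By Jensen's inequality, replacing them by their expectations does not increase the expected error. ∎

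### C.3 Lemmas used in Theorem 4.4

**Proof of Lemma C.1.** We use Theorem 1 of Kulkarni et al. (2024). It states that, for any sequence $y_1,\dots,y_n$ in the Euclidean unit ball, there are random signs $\epsilon_j$ such that

$$\mathbb E\exp\Big(\big\langle\textstyle\sum_{j\le k}\epsilon_jy_j,\,e\big\rangle^2/100\Big)\le2$$

for every $k$ and every unit vector $e$. In particular, $\mathbb E\|\sum_{j\le k}\epsilon_jy_j\|^2\le100d$. We turn signs into an order by the rearrangement of Chobanyan (1994), also used by Harvey and Samadi (2014) and in GraB.

Label the vectors so that $Q=\sum_{k=1}^n\|S_k\|^2$ is minimal over all orders, where $S_k=\sum_{j\le k}g_j$. Fix signs for which $Y_k=\sum_{j\le k}\epsilon_jg_j$ satisfies $\sum_k\|Y_k\|^2\le100nd\nu^2$.

List the indices with sign $+1$ in increasing order, followed by those with sign $-1$ in decreasing order. In this new order, the partial sum just after an index $k$ with sign $+1$ is $(S_k+Y_k)/2$. The partial sum just before an index $k$ with sign $-1$ is $-(S_k-Y_k)/2$. These include all partial sums of lengths $1,\dots,n-1$, and the full sum is zero. By minimality,

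$$\sqrt Q\le\frac12\Big(\sum_k\|S_k+\epsilon_kY_k\|^2\Big)^{1/2}\le\frac12\sqrt Q+\frac12\sqrt{100nd}\,\nu.$$

Thus $Q\le100nd\nu^2$.

Let $\sigma$ be a uniformly random cyclic shift of the minimizing order. Since $S_n=0$, every interval sum has the form $S_k-S_{k'}$, with each of $k,k'$ uniform modulo $n$. Its second moment is at most $4Q/n$. ∎

To prove Lemma C.2, we first analyze one block. Let $h_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle$, so that $h_i\ge0$ and $\frac1n\sum_ih_i=F-F^*$. For a block $B=(j_1,\dots,j_\ell)$ with $\ell\le b$, let $\Phi_B$ be the map that performs its $\ell$ SGD steps. Define

$$p_s=\sum_{r\le s}g_{j_r},\qquad G_B=p_\ell,\qquad H_B=\sum_{s=1}^\ell h_{j_s},\qquad N_B=\eta^2\|G_B\|^2+\eta^3L\sum_{s=0}^{\ell-1}\|p_s\|^2.$$

**Lemma C.3.** *For all $x,y\in\mathbb R^d$,*

$$\|\Phi_B(x)\|^2+2\eta\langle G_B,y\rangle+\frac\eta2H_B(y)+16\|\Phi_B(x)-x\|^2\le\|x\|^2+2\|x-y\|^2+37N_B.$$

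**Proof.** Each $h=h_i$ is convex and $L$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. The standard inequalities for such functions (Nesterov, 2018, Theorem 2.1.5) give

$$\|\nabla h(x)\|^2\le2Lh(x),\qquad\langle\nabla h(x),x\rangle\ge h(x)+\frac{\|\nabla h(x)\|^2}{2L}.\tag{12}$$

Smoothness, Young's inequality and (12) also give

$$h(y)\le2h(x)+L\|x-y\|^2.\tag{13}$$

Let $y_0=x,y_1,\dots,y_\ell=\Phi_B(x)$ be the iterates in the block. Following Mishchenko et al. (2020), we remove the motion caused by the gradients at the optimum. That is, we set $z_s=y_s+\eta p_s$, so that $z_s=z_{s-1}-\eta e_s$ with $e_s=\nabla h_{j_s}(y_{s-1})$.

Put $A=\eta\sum_sh_{j_s}(y_{s-1})\ge0$ and $\theta=1/128\ge\eta Lb$. By Cauchy–Schwarz and (12),

$$\|z_s-x\|^2\le\eta^2b\sum_r\|e_r\|^2\le2\theta A\qquad(0\le s\le\ell).\tag{14}$$

Next, expand

$$\|z_s\|^2=\|z_{s-1}\|^2-2\eta\langle e_s,y_{s-1}\rangle-2\eta^2\langle e_s,p_{s-1}\rangle+\eta^2\|e_s\|^2.$$

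We have $\eta^2\le\frac\eta{2L}$ and $2\eta^2|\langle e_s,p_{s-1}\rangle|\le\frac\eta{2L}\|e_s\|^2+2\eta^3L\|p_{s-1}\|^2$. By (12), the terms in $\|e_s\|^2$ cancel. Summing over $s$ gives

$$\|z_\ell\|^2\le\|x\|^2-2A+2\eta^3L\sum_{s<\ell}\|p_s\|^2.$$

Since $\Phi_B(x)=z_\ell-\eta G_B$, Young's inequality and (14) give

$$\begin{aligned}\|\Phi_B(x)\|^2+2\eta\langle G_B,y\rangle&=\|z_\ell\|^2+2\eta\langle G_B,y-x\rangle+2\eta\langle G_B,x-z_\ell\rangle+\eta^2\|G_B\|^2\\&\le\|x\|^2-(2-2\theta)A+\|x-y\|^2+3N_B.\end{aligned}\tag{15}$$

By (14), $\|y_s-y\|^2\le3(\|x-y\|^2+2\theta A+\eta^2\|p_s\|^2)$. Applying (13) to each component of the block therefore yields

$$\frac\eta2H_B(y)\le(1+3\theta^2)A+\frac{3\theta}2\|x-y\|^2+\frac32N_B.\tag{16}$$

Again by (14),

$$16\|\Phi_B(x)-x\|^2\le64\theta A+32N_B.\tag{17}$$

Add (15), (16) and (17). The coefficient of $A$ is $-1+66\theta+3\theta^2<0$, and the lemma follows. ∎

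**Proof of Lemma C.2.** Condition on $\sigma$, which fixes the blocks. Put

$$R_j=\mathbb E\|X_j\|^2,\qquad\delta_j=\mathbb E\|X_j-X_{j-1}\|^2,\qquad\Delta=\sum_{j=1}^M\delta_j,\qquad N=\sum_BN_B.$$

*Step 1: coupling.* We apply the swap coupling of Nagaraj et al. (2019) to whole blocks. Fix $j\in[M]$. Draw $l$ uniformly from $[M]$, independently of $\pi$, and obtain $\pi'$ from $\pi$ by exchanging positions $l$ and $j$. Let $X'_0,X'_1,\dots$ be the iterates under $\pi'$.

The permutation $\pi'$ is uniform and independent of $l$. Hence the block $\pi(j)=\pi'(l)$ is uniform and independent of $X'_{j-1}$, and $X'_{j-1}$ has the law of $X_{j-1}$. Since $\sum_BG_B=0$ and $\sum_BH_B=n(F-F^*)$,

$$\mathbb E\langle G_{\pi(j)},X'_{j-1}\rangle=0,\qquad\mathbb E\,H_{\pi(j)}(X'_{j-1})=\frac nM\,\mathbb E[F(X_{j-1})-F^*].$$

If $l\ge j$, then $X'_{j-1}=X_{j-1}$. If $l<j$, the first $j-1$ blocks of the two runs differ only in position $l$. A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive, so

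$$\|X_{j-1}-X'_{j-1}\|\le\|X_l-X'_l\|\le\|X_l-X_{l-1}\|+\|X'_l-X'_{l-1}\|.$$

Given $l$, each of the last two terms has second moment $\delta_l$. Averaging over $l$ gives $\mathbb E\|X_{j-1}-X'_{j-1}\|^2\le4\Delta/M$.

*Step 2: summation.* Apply Lemma C.3 with $B=\pi(j)$, $x=X_{j-1}$ and $y=X'_{j-1}$, and take expectations:

$$R_j+\frac{\eta n}{2M}\,\mathbb E[F(X_{j-1})-F^*]+16\delta_j\le R_{j-1}+\frac{8\Delta+37N}M.\tag{18}$$

Let $\Gamma=\frac1M\sum_{j=0}^{M-1}\mathbb E[F(X_j)-F^*]$. Summing (18) over all $j$ gives

$$R_M+\frac{\eta n}2\Gamma+8\Delta\le R_0+37N.\tag{19}$$

Summing (18) from $j+1$ to $M$ gives $R_j\ge R_M-8\Delta-37N$. By strong convexity and $\omega\le1$,

$$\frac{\eta n}4\Gamma\ge\frac\omega M\sum_{j=0}^{M-1}R_j\ge\omega R_M-8\Delta-37N.$$

Use this for half of the $\Gamma$-term in (19), and use $\Gamma\ge\mathbb E[F(\bar X)-F^*]$ for the other half. We obtain

$$(1+\omega)R_M+\frac{\eta n}4\,\mathbb E[F(\bar X)-F^*]\le R_0+74N.$$

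*Step 3: averaging over $\sigma$.* Every $p_s$ and $G_B$ is a sum over a fixed interval of at most $b$ positions of $\sigma$. Its second moment is therefore at most $V=\nu^2\min\{400d,b\}$.

If $M=1$, then $G_B=0$. If $M\ge2$, then $b\ge\frac1{256\eta L}$, so $M\le2n/b\le512\eta Ln$. In both cases,

$$\mathbb EN\le513\,\eta^3LnV.$$

Since $b\le\min\{n,\frac1{\eta L}\}$, we have $\eta LV\le400\nu^2\min\{1,\eta Lm\}$. Hence $\mathbb EN=O(\eta n\psi(\eta))$, as required. If $\sigma$ is always uniform, take $V=b\nu^2$, which gives the same estimate with $m=n$. ∎
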